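# Polynomial-time bounding operations with any fixed mean rate of convergence for smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The centered form and Baumann's form converge quadratically, and it is NP-hard to do essentially better on every box when the dimension is part of the input. We show that this barrier disappears when the gap between the bounds is averaged over a partition of the domain. The natural interval extension, the centered form, and Baumann's form guarantee mean rates of at most one, two, and three. For every fixed $p\ge3$ we construct a deterministic bounding operation with mean rate $p$ for all $C^p$ functions, given access to their derivatives and a bound on them. It is valid on every box, and both its running time and its error constant are polynomial in the dimension. With this access, no deterministic polynomial-time method has a higher mean rate on that class. Under the randomized exponential time hypothesis, the exponent of the running time must grow linearly in $p$ if the error constant is to remain polynomial. For quadratic functions our method attains this growth.

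**Keywords** Global optimization · Interval analysis · Rate of convergence · Geometric branch-and-bound · Average-case complexity

## 1 Introduction

Geometric branch-and-bound methods solve the problem

$$\min_{x\in X} f(x)$$

on a box $X\subset\mathbb R^n$ by computing, for many subboxes $Y$, a lower bound $LB(Y)$ and a point $P(Y)\in Y$. Schöbel and Scholz (2010) assess such a bounding operation by the order with which $f(P(Y))-LB(Y)$ vanishes as $Y$ shrinks. Under Lipschitz assumptions, Scholz (2012) obtained rate one for the natural interval extension, and rate two for the centered form and for the form of Baumann (1988).

Higher rates are obtained by minimizing a polynomial model of $f$, see Cornelius and Lohner (1984), Hormann et al. (2023), and Zhang et al. (2026). This approach does not scale with $n$. Indeed, Kreinovich (2002) proved that, for small $c>0$, it is NP-hard to estimate the range within $c\varepsilon^2$ on boxes of width $\varepsilon$.

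Experiments, however, use random boxes, as in Scholz (2012), or sum over a grid, as in Zhang et al. (2026). Scholz observed that Baumann's bound is exact on most small random boxes, and he had to exclude these boxes from his regression. The reason is that $f$ is usually monotone in every variable there. That narrow boxes are almost always easy is also known from Kreinovich et al. (1998). Stronger results exist for special objectives, such as the sample variance on random intervals (Černý et al. 2019) and quadratic functions of fixed rank (Hladík et al. 2019).

We ask how far this advantage of Baumann's form can be extended. Monotonicity typically fails on a share of order $\delta$ of the boxes of diameter $\delta$. For every fixed $k$ and all polynomials of a fixed degree, we certify the minimum to any prescribed accuracy, in polynomial time, on all but a share $n^{O(1)}\delta^{k+1}$ of the boxes. No convexity, rank, or nondegeneracy condition is needed. To our knowledge, no such result was available for any $k\ge1$.

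Section 2 defines the mean rate and applies it to the classical forms. Polynomials are treated in Sect. 3 and smooth functions in Sect. 4, which contains the main theorem. Section 5 proves the two lower bounds, and Sect. 6 discusses the scope of the results.

## 2 The mean rate of convergence

**Notation 1** Throughout, $X=[0,1]^n$. Subboxes $Y=\prod_i[Y_i^L,Y_i^R]$ have rational vertices and positive volume. We write $c(Y)$ for the center, $\delta(Y)$ for the Euclidean diameter, and $\omega(Y)\le\delta(Y)$ for the length of the longest side. Running times count bit operations, and $N\ge n$ is the binary length of the input.

**Definition 2** (Schöbel and Scholz 2010) A ***bounding operation*** assigns to every subbox $Y$ a number $LB(Y)\le\min_Yf$ and a point $P(Y)\in Y$. Put

$$\operatorname{gap}(Y)=f(P(Y))-LB(Y).$$

The operation has ***rate of convergence*** $p$ if $\operatorname{gap}(Y)\le C\,\delta(Y)^p$ for some constant $C$ and all $Y$.

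We weaken the requirement on the gap. The lower bound must still be valid on every box.

**Definition 3** A bounding operation has ***mean rate of convergence*** $p$ with constant $C$ if

$$\sum_{Y\in\mathcal Y}\operatorname{vol}(Y)\cdot\operatorname{gap}(Y)\le C\,\delta^p$$

for every $\delta>0$ and every finite partition $\mathcal Y$ of $X$ into boxes of diameter at most $\delta$.

Rate $p$ implies mean rate $p$. Under a regularity condition, Baumann's form gains one order.

**Lemma 1** *Let $f$ be $C^2$ near $X$. Suppose that the gradient of each $g_i=\partial_if$ is nonzero at all zeros of $g_i$ in $X$, and that the enclosures $G_i(Y)$ of $g_i$ have width $O(\delta(Y))$. Then Baumann's interval bounding operation has mean rate three.*

*Proof* If $0\notin G_i(Y)$ for all $i$, the operation expands $f$ at the minimizing vertex and returns this vertex with gap zero. All other boxes lie in $\bigcup_i\{|g_i|\le C'\delta\}$ for a constant $C'$. This set has volume $O(\delta)$ by the implicit function theorem and compactness. On these boxes the gap is $O(\delta^2)$, see Scholz (2012, Sect. 4.3). □

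**Example 1** Let $f(x)=(x-\frac12)^2$ and $G(Y)=2Y-1$. Divide $[0,1]$ into an odd number of intervals of length $h$. The natural interval bounding operation, with $P(Y)=c(Y)$, has mean gap $h/4+O(h^2)$. The centered operation has gap $3h^2/4$ on every interval. Baumann's operation has gap $3h^2/4$ on the middle interval and zero elsewhere, so its mean gap is $3h^3/4$. The mean rates one, two, and three are therefore not exceeded.

One might try to fix the monotone variables and minimize over the others. This need not reduce the dimension.

**Example 2** All partial derivatives of $(x_1+\dots+x_n-n/2)^2$ change sign on the same hyperplane. On a share of order $\delta$ of the boxes of a uniform grid, no variable is monotone.

We shall instead compute a short list of faces of bounded dimension. On these faces we use the following result.

**Theorem 2** *Fix $d$ and $k$. Given $s$ rational polynomials $h_1,\dots,h_s$ of degree at most $d$ in $k$ variables, with coefficients of at most $b$ bits, the vector $(\operatorname{sign}h_i(x))_i$ takes $O(s^k)$ values on $\mathbb R^k$. They can be listed in time $O(s^{k+1}(b+s)^{O(1)})$, where the last exponent is absolute.*

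*Proof* See Basu et al. (2006, Chaps. 7 and 13). □

## 3 Polynomial objective functions

Fix $d\ge2$ and $k\ge0$. In this section, constant factors may depend on $d$ and $k$, while constants in exponents written with $O(\cdot)$ are absolute.

Let $q$ be a rational polynomial of degree at most $d$, and let $\eta>0$ be a rational accuracy. We use a tilt $a\in[0,\eta/(2n)]^n$ and weights $w\in[1,2]^n$, to be chosen in Sect. 3.2. Put

$$q_a(x)=q(x)-a^Tx,\qquad g_i=\partial_iq,\qquad h_i=\partial_iq_a=g_i-a_i .$$

Then

$$q_a\le q\le q_a+\eta/2\quad\text{on }X. \tag{1}$$

### 3.1 Reduction to faces of small dimension

The signs of the $h_i$ at a minimizer determine a face that contains it. We show that, away from an exceptional set, all relevant signs occur at points that differ from $c(Y)$ in at most $k$ coordinates. Detecting a set through low-dimensional sections is in the spirit of Vitushkin's theory of variations, see Yomdin and Comte (2004).

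**Definition 4** A ***system*** is a polynomial map $\Phi:\mathbb R^n\times\mathbb R^s\to\mathbb R^{s+k+1}$ with a target $z_\Phi$, of one of two types. Here $S,T\subseteq\{1,\dots,n\}$.

(I) For $|S|=k+1$, let $s=0$, $\Phi(x)=(g_i(x))_{i\in S}$, and $z_\Phi=(a_i)_{i\in S}$.

(II) For $|S|=s\le k$, $|T|=k+1$, and $\theta\in\{-1,1\}^T$, let

$$\Phi(x,\lambda)=\Big((g_i(x))_{i\in S},\ \Big(\theta_t\sum_{i\in S}\lambda_i\,\partial_tg_i(x)\Big)_{t\in T}\Big),\qquad z_\Phi=\big((a_i)_{i\in S},(w_t)_{t\in T}\big).$$

The ***exceptional set*** $V_\Phi$ consists of all $x\in\mathbb R^n$ for which there are real sequences $x^\nu\to x$ and $\lambda^\nu$ with $\Phi(x^\nu,\lambda^\nu)\to z_\Phi$.

There are $O(n^{2k+1})$ systems, each of degree at most $d-1$. The sequence $\lambda^\nu$ may be unbounded. This lets us use the penalty argument of McShane (1973) without a constraint qualification.

**Lemma 3** *Let $c=c(Y)$, and suppose that $B=\{y:\|y-c\|_\infty\le n\,\omega(Y)\}$ meets no $V_\Phi$. Then:*

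*(i) At every point of $B$, at most $k$ of the $h_i$ vanish.*

*(ii) For every $x\in Y$ there is a point $y\in B$ that differs from $c$ in at most $k$ coordinates and satisfies $h_i(x)h_i(y)\ge0$ for all $i$.*

*Proof* A point violating (i) lies in $V_\Phi$ for a system of type (I).

For (ii), let $\|v\|_w=\sum_iw_i|v_i|$, and let $y$ minimize $\|y-c\|_w$ over the closed set

$$\Omega=\{\xi\in\mathbb R^n: h_i(x)h_i(\xi)\ge0\text{ for all }i\}.$$

Since $x\in\Omega$, we have $\|y-c\|_\infty\le\|x-c\|_w\le n\,\omega(Y)$. Hence $y\in B$, and $S=\{i:h_i(y)=0\}$ has at most $k$ elements.

Suppose that $y_t\ne c_t$ for all $t$ in a set $T$ of size $k+1$, and put $\theta_t=\operatorname{sign}(y_t-c_t)$. In the coordinate plane $y+\mathbb R^T$, choose a closed ball $B'$ around $y$ on which the functions $\xi_t-c_t$ for $t\in T$ and $h_i(\xi)$ for $i\notin S$ keep their signs. Let $y^\nu$ minimize

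$$\|\xi-c\|_w+\|\xi-y\|_2^2+\nu\sum_{i\in S}h_i(\xi)^2$$

over $B'$. The minimum is at most $\|y-c\|_w$. Thus every accumulation point $\xi$ of $(y^\nu)$ satisfies $h_i(\xi)=0$ for $i\in S$, and so lies in $\Omega$. It also satisfies

$$\|\xi-c\|_w+\|\xi-y\|_2^2\le\|y-c\|_w,$$

which forces $\xi=y$. Therefore $y^\nu\to y$.

For large $\nu$, the point $y^\nu$ lies in the relative interior of $B'$. With $\lambda_i^\nu=-2\nu h_i(y^\nu)$, stationarity gives

$$\theta_t\sum_{i\in S}\lambda_i^\nu\,\partial_tg_i(y^\nu)=w_t+2\theta_t(y_t^\nu-y_t)\longrightarrow w_t\qquad(t\in T).$$

Moreover, $g_i(y^\nu)\to a_i$ for $i\in S$. Hence $y\in V_\Phi$ for a system of type (II), a contradiction. □

Let $\Sigma$ be the set of sign vectors of $(h_1,\dots,h_n)$ on the planes $c+\mathbb R^T$ with $|T|\le k$. Consider $\sigma\in\Sigma$ and an index set $J\supseteq\{i:\sigma_i=0\}$ with $|J|\le2k$. The face $F(\sigma,J)$ of $Y$ is obtained by fixing each coordinate $i\notin J$ at $Y_i^L$ if $\sigma_i=1$, and at $Y_i^R$ if $\sigma_i=-1$. By Theorem 2, there are $O(n^{O(k+1)})$ such faces.

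**Corollary 4** *Under the assumption of Lemma 3, every minimizer of $q_a$ on $Y$ lies on one of the faces $F(\sigma,J)$.*

*Proof* For a minimizer $x$, take $y$ from Lemma 3(ii), and let $\sigma$ be the sign vector at $y$. By (i), the set $J=\{i:h_i(x)h_i(y)=0\}$ has at most $2k$ elements. For $i\notin J$ we have $\operatorname{sign}\partial_iq_a(x)=\sigma_i\neq0$, so $x_i$ is the stated endpoint. □

### 3.2 An exclusion test

A valid lower bound requires a certificate for the assumption of Lemma 3. We obtain it from polynomials that vanish on $V_\Phi$. Their existence follows from the classical counting argument for algebraic dependence, cf. Perron (1927).

**Lemma 5** *There is an integer $D=D(d,k)\ge1$, with $D=1$ for $d=2$, such that the following holds. For every system $\Phi$ and all linearly independent $u_1,\dots,u_j\in\mathbb Q^n$ with $0\le j\le k$, there is a nonzero rational polynomial $\Gamma(x,z)$ of degree at most $D$ satisfying the identities*

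$$\Gamma(x,\Phi(x,\lambda))=0,\qquad \Gamma(x+\tau u_i,z)=\Gamma(x,z)\quad(i=1,\dots,j). \tag{2}$$

*Proof* Let $\pi$ be a rational linear projection with kernel $\operatorname{span}(u_1,\dots,u_j)$, and put

$$\Psi=\Phi\Big(\pi x+\sum_i\tau_iu_i,\ \lambda\Big).$$

Its $m=s+k+1$ components are polynomials in at most $m-1$ variables $(\tau,\lambda)$, with coefficients that are polynomials in $\pi x$.

There are $\binom{R+m}{m}$ products $\Psi^\beta$ with $|\beta|\le R$. They involve at most $\binom{(d-1)R+m-1}{m-1}$ monomials in $(\tau,\lambda)$. Since $m\le2k+1$, the first number exceeds the second for some $R$ depending only on $d$ and $k$.

Cramer's rule gives a nontrivial relation $\sum_\beta\Gamma_\beta(x)\Psi^\beta=0$ in which every nonzero $\Gamma_\beta$ is, up to sign, a minor of the coefficient matrix. These minors are polynomials in $\pi x$ whose degrees are bounded in terms of $d$ and $k$. Put $\Gamma=\sum_\beta\Gamma_\beta(x)z^\beta$. Choosing $\tau$ with $\pi x+\sum_i\tau_iu_i=x$ yields (2).

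If $d=2$, the components of $\Psi$ are affine in $(x,\tau,\lambda)$. A nontrivial rational combination of them is free of $(\tau,\lambda)$ and hence is an affine function of $\pi x$. This gives $D=1$. □

Note that $D$ depends neither on $n$ nor on the directions. Let

$$U=\{u\in\mathbb Z_{\ge0}^n:1\le\|u\|_1\le D\},\qquad |U|\le(n+1)^D .$$

A *chain* is a possibly empty tuple $\mathbf u$ of at most $k$ linearly independent vectors from $U$.

For every pair $(\Phi,\mathbf u)$, the identities (2) form a homogeneous linear system for the $O(n^D)$ coefficients of $\Gamma$. Gaussian elimination gives a nonzero solution $\Gamma_{\Phi,\mathbf u}$. Define

$$\psi_{\Phi,\mathbf u}(x)=\Gamma_{\Phi,\mathbf u}(x,z_\Phi).$$

We now choose $a$ and $w$. The entries of $z_\Phi$ are distinct coordinates of $(a,w)$, so each $\psi_{\Phi,\mathbf u}$ is nonzero as a polynomial in $(x,a,w)$. A nonzero polynomial of degree at most $D$ becomes identically zero for at most $D$ values of any one variable. If there are $r$ pairs, we can therefore fix the $2n$ coordinates one after another, each at one of $rD+2$ equally spaced values in its range, so that all the polynomials stay nonzero.

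This computation takes polynomial time and depends only on $q$ and $\eta$, not on $Y$. Each resulting $\psi_{\Phi,\mathbf u}$ is a nonzero polynomial in $x$ of degree at most $D$, and it is invariant along the vectors of $\mathbf u$. Passing to the limit in (2) shows that it vanishes on $V_\Phi$.

**Definition 5** A polynomial with expansion $\psi(c+v)=\sum_\alpha\psi_\alpha v^\alpha$ is ***clear at $(c,\rho)$*** if

$$|\psi(c)|>\sum_{\alpha\ne0}|\psi_\alpha|\,\rho^{|\alpha|}.$$

This is the usual exclusion test by a centered Taylor form. It implies that $\psi$ has no zero $x\in\mathbb C^n$ with $\|x-c\|_\infty\le\rho$. The next lemma is a partial converse.

**Lemma 6** *Let $\psi\ne0$ have degree at most $D$, and suppose that it is not clear at $(c,\rho)$. Then, for some $u\in U$, the polynomial $\tau\mapsto\psi(c+\tau u)$ is nonconstant and has a complex root with $|\tau|\le4nD\rho$.*

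*Proof* There is an $\alpha$ with $j=|\alpha|\ge1$, $\psi_\alpha\ne0$, and

$$|\psi(c)|\le(2n\rho)^j|\psi_\alpha|.$$

This is obvious if $\psi(c)=0$. Otherwise, its failure would make $\psi$ clear, because there are at most $n^j$ monomials of degree $j$ and $\sum_{j=1}^D2^{-j}<1$.

Let $\psi^{[j]}(v)$ be the homogeneous part of degree $j$ of $\psi(c+v)$. Its finite difference of order $\alpha$ at the origin is

$$\alpha!\,\psi_\alpha=\sum_{0\le u\le\alpha}(-1)^{|\alpha-u|}\binom{\alpha}{u}\psi^{[j]}(u).$$

The binomial coefficients sum to $2^j$, and $\psi^{[j]}(0)=0$. Thus some $u\in U$ satisfies $|\psi^{[j]}(u)|\ge2^{-j}|\psi_\alpha|$.

The polynomial $\varphi(\tau)=\psi(c+\tau u)$ has $j$th coefficient $\varphi_j=\psi^{[j]}(u)\ne0$, and $|\varphi(0)|\le(4n\rho)^j|\varphi_j|$. Let $\mu$ be the smallest modulus of its roots. If $\mu>0$, Vieta's formulas give $|\varphi_j|\le(D/\mu)^j|\varphi(0)|$. Hence $\mu\le4nD\rho$. □

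### 3.3 The volume on which the test fails

A single polynomial may fail the test on a set of volume of order $\rho$. Simultaneous failure for all chains is much rarer.

**Lemma 7** *Let $Z_\Phi(\rho)$ be the closed set of all $x\in\mathbb R^n$ such that no $\psi_{\Phi,\mathbf u}$ is clear at $(x,\rho)$. For every axis-parallel cube $Q$ of side length $L$,*

$$\operatorname{vol}(Z_\Phi(\rho)\cap Q)\le3\left(\frac{8(k+1)D^3n^2|U|\,\rho}{L}\right)^{k+1}\operatorname{vol}(Q).$$

*Proof* Let $x\in Z_\Phi(\rho)$ and $r=4nD\rho$. Repeated use of Lemma 6 yields $u_1,\dots,u_{k+1}\in U$ such that, for each $i$,

$$\tau\mapsto\psi_{\Phi,(u_1,\dots,u_{i-1})}(x+\tau u_i)\ \text{ is nonconstant and has a root with }|\tau|\le r. \tag{3}$$

Indeed, the polynomial used in step $i$ is invariant along $u_1,\dots,u_{i-1}$ but not along $u_i$. The vectors therefore remain independent, and the construction can continue.

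Fix one of the at most $|U|^{k+1}$ possible tuples, and let $Z'$ be the semialgebraic set of all $x$ satisfying (3) for every $i$. Substitute $x=y+\sum_lt_lu_l$ with $y$ fixed. By invariance, condition $i$ does not involve $t_1,\dots,t_{i-1}$. For given $t_{i+1},\dots,t_{k+1}$, it confines $t_i$ to at most $D$ intervals of length $2r$. Integrating in the order $t_1,t_2,\dots$ gives

$$\operatorname{vol}_{k+1}\Big\{t: y+\sum_lt_lu_l\in Z'\Big\}\le(2Dr)^{k+1}. \tag{4}$$

Put $\gamma=L/(n(k+1)D)$ and $Q^+=Q-[0,L/n]^n$. For $t\in[0,\gamma]^{k+1}$ we have $Q-\sum_lt_lu_l\subseteq Q^+$. Integrating (4) over $y\in Q^+$ thus yields

$$\gamma^{k+1}\operatorname{vol}(Z'\cap Q)\le(2Dr)^{k+1}\operatorname{vol}(Q^+).$$

Since $\operatorname{vol}(Q^+)=(1+1/n)^n\operatorname{vol}(Q)\le3\operatorname{vol}(Q)$, summing over the tuples proves the claim. □

### 3.4 The algorithm

Given $q$, $\eta$, and $Y$, we proceed as follows.

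1. Compute $a$, $w$, and all $\psi_{\Phi,\mathbf u}$.
2. If there is a system $\Phi$ for which no $\psi_{\Phi,\mathbf u}$ is clear at $(c(Y),n\,\omega(Y))$, *reject* $Y$.
3. Otherwise list the faces $F(\sigma,J)$, and let $\mu$ be the minimum of $q_a$ on their union. Return a number $LB\le\mu$ and a point $P\in Y$ with $q_a(P)\le LB+\eta/2$.

**Theorem 8** *For fixed $d\ge2$ and $k\ge0$ there are constants $K$ and $\kappa$ with the following properties.*

*(a) The algorithm runs in time $KN^\kappa$.*

*(b) Unless it rejects, it returns $LB\le\min_Yq$ and $P\in Y$ with $q(P)-LB\le\eta$.*

*(c) For given $q$, $\eta$, and $\delta>0$, all rejected boxes of diameter at most $\delta$ lie in a closed set $Z$ such that*

$$\operatorname{vol}(Z\cap Q)\le Kn^\kappa(\delta/L)^{k+1}\operatorname{vol}(Q)$$

*for every axis-parallel cube $Q$ of side length $L$.*

*For $d=2$ one can take $\kappa=O(k+1)$.*

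*Proof* (a) Steps 1 and 2 treat $O(n^{2k+1+kD})$ polynomials of bounded degree. Theorem 2 lists the faces. It also decides whether $q_a$ takes a value below or equal to a given threshold on a subbox of a face, since faces have dimension at most $2k$.

Bisection on the threshold gives $LB\le\mu\le LB+\eta/4$. We then halve a suitable face repeatedly, always keeping a part that contains a point with $q_a\le LB+\eta/4$. After polynomially many steps, a Lipschitz bound from the coefficients shows that $q_a$ varies by at most $\eta/4$ on this part. Any of its vertices serves as $P$. For $d=2$ we have $D=1$, and all exponents are $O(k+1)$.

(b) If $Y$ is accepted, then for each $\Phi$ some polynomial vanishing on $V_\Phi$ has no zero in the cube $B$ of Lemma 3. Corollary 4 gives $\mu=\min_Yq_a$, and the claim follows from (1).

(c) Let $Y$ be rejected because of $\Phi$. By Lemma 6, every $\psi_{\Phi,\mathbf u}$ has a complex zero within distance $4n^2D^2\delta$ of $c(Y)$ in the maximum norm. Hence none is clear at $(x,5n^2D^2\delta)$ for any $x\in Y$. Take $Z=\bigcup_\Phi Z_\Phi(5n^2D^2\delta)$ and apply Lemma 7. □

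**Example 3** For $k=0$ one may take $\psi=h_i$ for the systems of type (I) and the constants $\psi=w_t$ for those of type (II). The algorithm then tests $q_a$ for monotonicity and returns a vertex. This is the mechanism behind Lemma 1.

## 4 Smooth objective functions

**Notation 6** For a positive integer $M$, let $\mathcal F_p(M)$ be the class of all $f\in C^p(X)$ whose partial derivatives of orders $0,\dots,p$ are bounded by $M$ in absolute value. The input consists of $M$ and $Y$. An oracle returns any partial derivative of $f$ of order less than $p$, at a rational point, to a requested number of binary places. Equal queries receive equal answers.

Following Cornelius and Lohner (1984), we split $f$ into a polynomial and a remainder. Theorem 8(c) requires one polynomial to serve many boxes, so we cannot expand at $c(Y)$. We use the centers of dyadic cubes of all larger sizes.

**Theorem 9** *For every fixed $p\ge3$ there are constants $K$, $\kappa$ and a deterministic algorithm with running time $KN^\kappa$ that computes a bounding operation for every $f\in\mathcal F_p(M)$ in every dimension $n$. The operation has rate two and mean rate $p$, both with constant $Kn^\kappa M$.*

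*For rational quadratic polynomials given by their coefficients, one can take $\kappa=O(p)$.*

*Proof* We compute several pairs $(LB,P)$, each with a known bound on its gap, and return the pair with the smallest such bound. Let $\omega=\omega(Y)$.

The first pair uses the linear Taylor polynomial at $c(Y)$, rounded so that it differs from $f$ by at most $M(n\omega)^2$ on $Y$. Minimizing it and subtracting this error gives a valid pair with

$$\operatorname{gap}(Y)\le2M(n\omega)^2. \tag{5}$$

This proves rate two.

Next consider each scale $\ell=2^{-j}$ with $\omega\le\ell\le1$. By a fixed rule, select a dyadic cube $Q\subseteq X$ of side $\ell$ containing $c(Y)$. Let $q$ be the Taylor polynomial of degree $p-1$ at $c(Q)$, and put $\eta=M(n\ell)^p$. The remainder is at most $\eta/p!$ on

$$\{x\in X:\|x-c(Q)\|_\infty\le\ell\}\supseteq Y.$$

We round the coefficients, independently of $Y$, so that $|f-q|\le\eta$ on this set. Now apply Theorem 8 with $d=p-1$ and $k=p$. If $Y$ is accepted, then $(LB-\eta,P)$ is valid for $f$ and has gap at most $3M(n\ell)^p$. There are $O(N)$ scales, so the total time is polynomial.

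Let $\mathcal Y$ be a partition with diameters at most $\delta$. If $n\delta>1$, then (5) bounds every gap by $2M(n\delta)^p$. Otherwise let $\ell_0\le1$ be the power of two with $n\delta\le\ell_0<2n\delta$.

Fix a scale $\ell\ge\ell_0$. The boxes assigned to a given $Q$ share the same $q$ and $\eta$. They lie in a cube of side $\ell+\delta$, whose volume is at most $3\operatorname{vol}(Q)$. Let $K_0,\kappa_0$ be the constants of Theorem 8. Summing over $Q$ shows that the boxes rejected at scale $\ell$ have total volume at most

$$3K_0n^{\kappa_0}(\delta/\ell)^{p+1}. \tag{6}$$

Every $Y\in\mathcal Y$ satisfies

$$\operatorname{gap}(Y)\le3M(n\ell_0)^p+\sum_{\substack{\ell_0\le\ell\le1\\ Y\text{ rejected at }\ell}}3M(2n\ell)^p .$$

To see this, consider the smallest accepting scale that is at least $\ell_0$. It is either $\ell_0$ or twice a rejecting scale. If there is none, the term $\ell=1$ exceeds the bound (5).

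Using (6) and $\sum_{\ell\ge\ell_0}\delta/\ell\le2$, we obtain

$$\sum_{Y\in\mathcal Y}\operatorname{vol}(Y)\operatorname{gap}(Y)\le\big(3(2n^2)^p+18K_0n^{\kappa_0}(2n)^p\big)\,M\,\delta^p .$$

For a quadratic polynomial, take $q=f$ and $d=2$ at every scale. □

## 5 Lower bounds

### 5.1 The limit set by smoothness

The standard bump function argument shows that the mean rate in Theorem 9 is the best possible.

**Theorem 10** *In the oracle model of Notation 6, no deterministic polynomial-time bounding operation for $\mathcal F_p(M)$ has mean rate $p+1$, even for fixed $n$.*

*Proof* Divide $X$ into cubes of side $1/m$, and run the algorithm on one of them, $Y$, with $f=0$ and exact answers. It makes at most $r=(\log m)^{O(1)}$ queries. The first side of $Y$ contains an open interval $(t,t+\ell)$ of length $\ell=1/(m(r+1))$ that avoids the first coordinates of all queries.

Fix a smooth function $\phi\ge0$, $\phi\ne0$, supported in $(0,1)$, whose derivatives of orders $0,\dots,p$ are bounded by one. The function $-M\ell^p\phi((x_1-t)/\ell)$ belongs to $\mathcal F_p(M)$ and is consistent with all answers. Hence $LB(Y)\le-M\ell^p\max\phi$. For $f=0$, every cube therefore has gap at least $M\ell^p\max\phi$, which is not $O(m^{-p-1})$. □

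### 5.2 The limit set by running time

The *randomized exponential time hypothesis* states that, for some $\gamma_0>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\gamma_0\nu})$. By the sparsification lemma of Impagliazzo et al. (2001) and the textbook reduction to Subset Sum, it has the following consequence.

(H) There is a $\gamma>0$ such that no bounded-error randomized algorithm decides Subset Sum for $\nu$ positive integers of $O(\nu)$ bits in time $O(2^{\gamma\nu})$.

We encode Subset Sum in a quadratic function of a few linear forms, so that the same hard problem recurs on many boxes. The grouping of the items is the usual passage from Subset Sum to $k$-SUM.

**Theorem 11** *Assume (H), and let $p\ge6$ and $t\ge1$. Suppose that a deterministic algorithm with running time $O(N^t)$ computes a bounding operation for all rational quadratic polynomials in $\mathcal F_p(M)$, given by their coefficients, for all $n$ and $M$. Suppose that it has mean rate $p$ with constant $Kn^\kappa M$ for some fixed $K$ and $\kappa$. Then*

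$$t\ge\gamma p/16 .$$

*Proof* Put $k=\lfloor p/3\rfloor-1$, so that $p\ge3k+3$ and $k\ge p/8$. Take a Subset Sum instance with $\nu$ items and target $s$. Split the items into $k$ groups of size at most $\lceil\nu/k\rceil$, and let $I_i$ be the set of subset sums of group $i$. Introduce a variable $\xi_{iv}$ for each $i$ and each $v\in I_i$. Their number is $n\le2k\,2^{\nu/k}$.

Let $L$ be the integer matrix of the $3k$ linear forms

$$L_{ij}(\xi)=\sum_{v\in I_i}v^j\xi_{iv}\qquad(i=1,\dots,k,\ j=0,1,2),$$

where $0^0=1$. Let $W$ be the sum of $s$ and all entries of $L$, so that $n\le W\le2^{O(\nu)}$. Define

$$H(y)=\sum_{i=1}^k\big((y_{i0}-1)^2+y_{i0}y_{i2}-y_{i1}^2\big)+\Big(\sum_{i=1}^ky_{i1}-s\Big)^2 .$$

On $[0,1]^n$ we have

$$L_{i0}L_{i2}-L_{i1}^2=\sum_{v<v'}(v-v')^2\xi_{iv}\xi_{iv'}\ge0. \tag{7}$$

If the instance is solvable, then $H(L\xi)=0$ at a vertex.

Conversely, suppose that $H(L\xi)\le\beta^2$ for some $\xi\in[0,1]^n$, where $\beta=1/(4W)$. Then $|L_{i0}(\xi)-1|\le\beta$, so the largest variable $\xi_{iv_i}$ of group $i$ is at least $1/(2n)$. By (7), the other variables of that group sum to at most $2n\beta^2\le\beta$. Thus $\xi$ is within $2\beta$, in the maximum norm, of the vertex that selects $v_1,\dots,v_k$. It follows that

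$$\Big|\sum_iv_i-s\Big|\le\beta+2\beta W<1,$$

and the instance is solvable.

Now partition $X$ into the cubes $Y_z=(z+[0,1]^n)/m$ with $z\in\{0,\dots,m-1\}^n$. The vector $b=Lz$ takes at most $(mW)^{3k}$ values. For each of them put

$$f_b(x)=m^{-2}H(mLx-b).$$

If $b=Lz$, then $f_b((z+\xi)/m)=m^{-2}H(L\xi)$. So the minimum of $f_{Lz}$ on $Y_z$ is zero for a solvable instance, and exceeds $(\beta/m)^2$ otherwise.

Since $\|mLx-b\|_\infty\le mW$ on $X$, the function $f_b$ is bounded by $10k^2W^2$, its first derivatives by $6kW^2$, and its second derivatives by $2W^2$. We may therefore take $M=10k^2W^2$, independently of $m$.

Choose $z$ uniformly at random, and run the bounding operation for $f_{Lz}$ on $Y_z$. As gaps are nonnegative, the expected gap is at most the sum, over all $b$, of the mean gaps of $f_b$. It is therefore at most

$$(mW)^{3k}\,Kn^\kappa M\,(\sqrt n/m)^p\le Kn^{\kappa+p}MW^{3k}\,m^{-3}.$$

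Let $m$ be the smallest power of two that makes the right-hand side at most $\frac14(\beta/m)^2$. Then $\log m=O(\nu)$.

We answer "solvable" exactly when $LB(Y_z)\le0$. This is always correct for a solvable instance. For an unsolvable instance, Markov's inequality shows that the gap is below $(\beta/m)^2$ with probability at least $3/4$, and in that case $LB(Y_z)>0$.

The input has length $O(n^2\nu)$, so the whole procedure takes time $2^{2t\nu/k}\nu^{O(1)}$. By (H), $2t/k\ge\gamma$, and hence $t\ge\gamma p/16$. □

## 6 Discussion

Baumann's mean rate of three is the first step of an unbounded hierarchy. Every fixed mean rate $p$ is attained on $C^p$ functions in polynomial time, with a certified lower bound and an explicit point $P(Y)$. For quadratic functions, and with error constants polynomial in the dimension, Theorems 9 and 11 show under (H) that the optimal running time is $N^{\Theta(p)}$.

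For degree three or more, the exponent of our algorithm contains the number $D$ of Lemma 5 and is far above the lower bound. Whether deterministic time $N^{O(p)}$ suffices for all of $\mathcal F_p(M)$ remains open. The constants are large, and we do not propose the construction as a practical method.

Finally, a branch-and-bound algorithm does not select its boxes uniformly, so our results give no improved bound on its number of iterations. They do show that averaging over boxes can reveal arbitrarily high orders of convergence for polynomial-time methods, although the same orders are NP-hard to guarantee on every box.
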